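\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ball Reductions for Isotropic Inferential Models: Choquet-risk Optimal Equivariant Contours, and the Isodiametric Inequality in Hyperbolic Spaces of Rank One}
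\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a distance-to-truth penalty, the Choquet risk of a possibility contour is governed by the point of each $\alpha$-cut that lies farthest from the true parameter. Raner proved that balls are the best equivariant cuts in the Gaussian location experiment, and suggested that such a ball reduction should exist in other geometries. This paper studies the question on symmetric spaces. We consider transitive models whose pivot has a radially nonincreasing density given a maximal invariant, and we compare equivariant, conditionally valid contours. On a simply connected symmetric space of nonpositive curvature, the ball contour is optimal in all such models, for all radial penalties, if and only if the space is Euclidean or has rank one. The same dichotomy holds on every simply connected symmetric space when penalties are truncated at a small distance. In particular, the reduction fails for covariance matrices with the Fisher--Rao distance.

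The positive direction rests on a sharp geometric inequality: the volume radii of two compact sets add up to at most the largest distance between their points. This is classical in constant curvature. We prove it in the complex, quaternionic and Cayley hyperbolic spaces, and in the projective spaces of diameter $\pi/2$ for distances below $1/4$. It follows that geodesic balls uniquely maximize volume at given diameter in every noncompact symmetric space of rank one.
\end{abstract}

\section{Introduction}

A valid inferential model (IM) reports a possibility contour whose superlevel sets are confidence regions \cite{ML,Martin}. Many contours are valid in a given problem, so a theory of efficiency must say which shape these regions should have. When efficiency means small volume, the Neyman--Pearson lemma is available, and optimal regions are level sets of a density \cite{Raner2}. Volume ignores how wrong a plausible value can be, however. A long, thin region has little volume and still fails to exclude values far from the truth.

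Raner \cite{Raner} measures this second kind of error by \emph{Choquet risk}. For a radial penalty, each region is charged for its farthest point from the true parameter, and the charges are averaged over confidence levels and samples. Losses of this kind also appear in the asymptotic theory of Beran and Millar \cite{BM}. The charge is not additive over the points of a region, so the Neyman--Pearson lemma no longer applies. In the Gaussian location experiment, Raner combines Ehrhard's inequality with Minkowski symmetrization to show that balls are the optimal equivariant regions. He then constructs a conditionally valid ball contour in any transitive model. Its optimality depends on a corresponding \emph{ball reduction}, which he expects in richer geometries but does not establish in any of them \cite[Section~4.2.4]{Raner}. We take up the resulting question: \textbf{on which parameter spaces is the ball contour Choquet-risk optimal?}

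To isolate the role of geometry, we consider \emph{isotropic} models, in which the pivot has a radially nonincreasing conditional density. The competitors are all equivariant, conditionally valid contours. There are three contributions.

First, we prove the ball reduction on Euclidean spaces, on spheres, and on the real, complex, quaternionic and Cayley hyperbolic spaces. At every level, the ball makes the farthest-point error stochastically smallest, so one contour is optimal for all radial penalties. On the projective spaces, which include the spaces of axes, planar shapes and pure quantum states, we obtain the same conclusion for penalties truncated at distance $1/4$.

Second, we show that this list contains every simply connected symmetric space with a ball reduction. On any other such space the ball contour can be improved, even in an isotropic model concentrated at an arbitrarily small scale. For covariance matrices it can be improved in the Riemannian Gaussian model with squared Fisher--Rao loss.

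Third, we prove the geometric inequality behind the reduction. If $\rad(A)$ is the radius of a ball with the same volume as $A$, it reads
\begin{equation}\label{eq:main}
\rad(A)+\rad(E)\ \le\ \max_{a\in A,\ e\in E}\rho(a,e),
\end{equation}
where $\rho$ is the geodesic distance. In Euclidean space this follows from the Brunn--Minkowski inequality. In constant curvature it goes back to Schmidt \cite{Schmidt}; see \cite{GHS,Bezdek} for proofs by two-point symmetrization, and \cite{BS} for the isodiametric case $A=E$. Two-point symmetrization requires reflections in totally geodesic hypersurfaces, and the other spaces of rank one have no such hypersurfaces. To our knowledge, \eqref{eq:main} is new in those spaces even when $A=E$.

Our proof examines an extremal pair of sets and adds up its second variations along a finite family of deformations. This strategy has a long history. The centering step is due to Hersch \cite{Hersch}. Lawson and Simons \cite{LS} summed second variations along gradient fields on projective space, and Frank and Lieb \cite{FL} used centering and stability in place of rearrangement on the Heisenberg group. The difficulty here is that the constraint is a maximum, so a typical deformation violates it at first order. We use deformations whose first-order effect cancels for \emph{every} pair of points at the critical distance.

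Section~\ref{sec:background} fixes the statistical and geometric setting. Section~\ref{sec:theory} states the inequality and derives the ball reduction. Section~\ref{sec:failure} proves the converse, and Section~\ref{sec:conclusion} concludes. The appendix contains the proof of \eqref{eq:main} for hyperbolic and projective spaces.

\section{Background: Choquet risk and symmetric parameter spaces}\label{sec:background}

\subsection{Validity and Choquet risk}

Let $\Theta$ be a connected homogeneous Riemannian manifold of dimension $n$, with distance $\rho$, volume $|\cdot|$ and base point $o$. Write $B_s$ for the closed ball of radius $s$ about $o$. For nonempty $A\subseteq\Theta$, define the farthest-point function
\[
\varphi_A(\theta)=\sup_{a\in A}\rho(a,\theta).
\]

A contour assigns to the data $x$ a function $\pi_x:\Theta\to[0,1]$ with supremum one. Its $\alpha$-cuts are $A_\alpha(x)=\{\pi_x\ge\alpha\}$. It is \emph{valid} if $P_\theta\{\theta\in A_\alpha(X)\}\ge1-\alpha$ for all $\theta$ and $\alpha$. A \emph{radial penalty} has the form $h(\rho(\vartheta,\theta))$, with $h:[0,\infty)\to[0,\infty)$ continuous and nondecreasing. The Choquet risk of \cite{Raner} is then
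\begin{equation}\label{eq:risk}
R(\theta,\pi)=\int_0^1E_\theta\,h\bigl(\varphi_{A_\alpha(X)}(\theta)\bigr)\,d\alpha,
\end{equation}
where $h(\infty)=\sup h$. Contours and their losses are assumed measurable. We call the penalty \emph{truncated at $t_0$} if $h$ is constant on $[t_0,\infty)$.

\subsection{Isotropic models and the ball contour}

Let a Lie group $G$ act transitively on $\Theta$ by isometries and measurably on the sample space. Assume that $X\sim P_\theta$ implies $gX\sim P_{g\theta}$. Suppose there is a measurable \emph{frame} $\hat g(x)\in G$ with $\hat g(gx)=g\hat g(x)$, defined on an invariant set of full probability. Put
\[
\hat\theta(x)=\hat g(x)o,\qquad M(x)=\hat g(x)^{-1}x,\qquad W=\hat g(X)^{-1}\theta .
\]
Then $M$ is a maximal invariant, and the law of $(W,M(X))$ under $P_\theta$ does not depend on $\theta$. Let $\mu_m$ be the conditional law of the pivot $W$ given $M=m$.

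\begin{definition}[Isotropic model]
The model is \emph{isotropic} if each $\mu_m$ has a density $f_m(\rho(o,\cdot))$ with $f_m$ nonincreasing. Its \emph{ball contour} is
\[
\pi^\star_x(\vartheta)=1-\mu_{M(x)}\bigl(B_{\rho(\vartheta,\hat\theta(x))}\bigr).
\]
\end{definition}

This is the contour constructed in \cite[Section~4.2.4]{Raner}. For $0<\alpha<1$, its cut $A^\star_\alpha(x)$ is the ball about $\hat\theta(x)$ whose radius $\varrho_\alpha$ is the unique solution of $\mu_{M(x)}(B_{\varrho_\alpha})=1-\alpha$.

Let $\mathcal E$ be the class of contours that are equivariant and conditionally valid:
\[
\pi_{gx}(g\vartheta)=\pi_x(\vartheta),\qquad P_\theta\{\theta\in A_\alpha(X)\mid M\}\ge1-\alpha\quad\text{a.s.}
\]
The ball contour belongs to $\mathcal E$. We call it \emph{optimal} if it minimizes \eqref{eq:risk} over $\mathcal E$ at every $\theta$.

\begin{example}[Framed location model]\label{ex:framed}
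Let $\Theta$ be a symmetric space and $G$ its isometry group, which is unimodular. Observe $X\in G$ with density proportional to $f(\rho(Xo,\theta))$ relative to Haar measure, where $f$ is nonincreasing. Take $\hat g(x)=x$. Then $M$ is constant, and $W$ has a law $\mu$ with density proportional to $f(\rho(o,\cdot))$. Any nested family of sets $A_\alpha$ with $\mu(A_\alpha)\ge1-\alpha$ gives a member of $\mathcal E$ by stacking the sets $xA_\alpha$. Thus equivariance places no restriction on shape.
\end{example}

\subsection{Spaces of rank one}

By a symmetric space \emph{of rank one} we mean one of the following spaces of dimension $n\ge2$:
\begin{itemize}
\item a sphere, scaled to have diameter $\pi$;
\item a \emph{hyperbolic space} $\mathbb RH^j$, $\mathbb CH^j$, $\mathbb HH^j$ with $j\ge2$, or $\mathbb OH^2$;
\item a \emph{projective space} $\mathbb RP^j$, $\mathbb CP^j$, $\mathbb HP^j$ with $j\ge2$, or $\mathbb OP^2$, scaled to have diameter $\pi/2$.
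\end{itemize}
See \cite{Besse,Helgason}. We set $t_\Theta=\infty$ for Euclidean and hyperbolic spaces, $t_\Theta=\pi$ for spheres, and $t_\Theta=1/4$ for projective spaces. Truncation at $t_\Theta$ restricts the penalty only in the projective case.

\section{Theory}\label{sec:theory}

\subsection{An isodiametric inequality for two sets}

For nonempty compact sets $A$ and $E$, let $D(A,E)=\max_{a\in A,e\in E}\rho(a,e)$.

\begin{theorem}\label{thm:geometry}
Let $\Theta$ be Euclidean or of rank one. If $A,E\subseteq\Theta$ are nonempty and compact, and $D(A,E)<t_\Theta$, then
\[
\rad(A)+\rad(E)\le D(A,E).
\]
If $\Theta$ is hyperbolic or projective and both sets have positive volume, then equality holds only for concentric balls.
\end{theorem}

\begin{proof}
Put $t=D(A,E)$. In $\mathbb R^n$ we have $A-E\subseteq B_t$, and the Brunn--Minkowski inequality applies. On the sphere, $E$ avoids the open $(\pi-t)$-neighbourhood of $-A$. By the spherical isoperimetric inequality \cite{Schmidt}, that neighbourhood has at least the volume of a ball of radius $\rad(A)+\pi-t$, and the claim follows. The hyperbolic and projective cases are proved in the appendix.
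\end{proof}

Taking $A=E$ solves the isodiametric problem.

\begin{corollary}
In a real, complex, quaternionic or Cayley hyperbolic space, a compact set of diameter $t>0$ has volume at most $|B_{t/2}|$, with equality only for balls. The same holds in a projective space when $t<1/4$.
\end{corollary}

The idea of the proof is easiest to describe in the hyperbolic case. There are $n$ natural coordinate functions $F$ whose restriction to every geodesic is a combination of $1$, $\cosh2s$ and $\sinh2s$. Along a segment of length $t$ from $y$ to $x$, they satisfy
\[
F'(x)+F'(y)=2\coth t\,\{F(x)-F(y)\}.
\]
Move $A$ along $\nabla F$ and $E$ along $-\nabla F$. The left side is the resulting change in distance. The right side separates into a function of $x$ and a function of $y$, so it can be cancelled by thickening or thinning each set on its own. After a suitable choice of origin, these deformations also preserve both volumes to first order. Their second-order gains have a positive sum unless almost every normal line of $\partial A$ passes through the origin.

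\subsection{The ball reduction}

\begin{theorem}\label{thm:reduction}
Let $\Theta$ be Euclidean or of rank one, and let the model be isotropic. For every $\pi\in\mathcal E$, $\theta\in\Theta$, $\alpha\in(0,1)$ and $0\le t<t_\Theta$,
\begin{equation}\label{eq:dominance}
P_\theta\{\varphi_{A_\alpha(X)}(\theta)\le t\mid M\}\ \le\ P_\theta\{\varphi_{A^\star_\alpha(X)}(\theta)\le t\mid M\}\qquad\text{a.s.}
\end{equation}
Consequently, the ball contour is optimal for every radial penalty truncated at $t_\Theta$.
\end{theorem}

\begin{proof}
Equivariance gives $A_\alpha(x)=\hat g(x)A_\alpha(M(x))$. Fix $M=m$, and write $\mu=\mu_m$ and $A$ for the closure of $A_\alpha(m)$. Conditional validity gives $\mu(A)\ge1-\alpha$ for almost every $m$. The left side of \eqref{eq:dominance} is $\mu(E)$, where $E=\{\varphi_A\le t\}$.

We may assume that $E$ is nonempty. Then $A$ and $E$ are compact and $D(A,E)\le t$. Since the density of $\mu$ is radially nonincreasing, $\mu(K)\le\mu(B_{\rad(K)})$ for every compact $K$. Applied to $A$, this gives $\rad(A)\ge\varrho_\alpha$. Theorem~\ref{thm:geometry} now gives $\rad(E)\le t-\varrho_\alpha$, and hence
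\[
\mu(E)\le\mu(B_{t-\varrho_\alpha})\le\mu\{\varphi_{B_{\varrho_\alpha}}\le t\}.
\]
This is \eqref{eq:dominance}. Finally, $Eh(Y)=h(0)+\int_{[0,t_\Theta)}P(Y>t)\,dh(t)$ for any $Y\ge0$. Apply this at each level and integrate over $\alpha$.
\end{proof}

\begin{example}[Euclidean location]
Let $X=\theta+U$, with $U$ spherically symmetric and unimodal, and let $G$ be the translation group. Theorem~\ref{thm:reduction} recovers the equivariant optimality of the Gaussian contour in \cite{Raner}. It also covers errors that are not log-concave, such as multivariate Student errors.
\end{example}

\begin{example}[Directional and hyperboloid samples]
Take at least $n$ independent von Mises--Fisher observations on the $n$-sphere, with known concentration $\lambda$, and let $G=SO(n+1)$. Gram--Schmidt orthogonalization of the resultant and the first $n-1$ observations supplies a frame. If the resultant has length $L$, then $f_m(r)\propto\exp(\lambda L\cos r)$. Hence the usual caps about the mean direction, calibrated given $L$, are optimal for every radial penalty. The hyperboloid model \cite{Jensen} is treated in the same way, with $f_m(r)\propto\exp(-\lambda L\cosh r)$.
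\end{example}

\begin{example}[Complex parameter spaces]
In Example~\ref{ex:framed} on $\mathbb CP^j$, the choice $f(r)=\exp(\lambda\cos^2r)$ with $\lambda>0$ is the complex Watson model for a planar shape. The choice $f(r)=\cos^{2N}r$ describes the standard covariant measurement of $N$ copies of a pure state. In both models, Fubini--Study balls maximize the probability that the whole region lies within $t$ of the truth, for every $t<1/4$. On $\mathbb CH^j$, with $f(r)=\cosh^{-2N}r$ and $N>j$, the same holds for every $t$.
\end{example}

\begin{remark}
Theorem~\ref{thm:reduction} compares contours within $\mathcal E$. We make no claim of minimaxity over all valid contours. Group averaging produces randomized rules, which need not be valid given the randomizer, and the isometry groups of the hyperbolic spaces are not amenable.
\end{remark}

\section{Optimality outside rank one}\label{sec:failure}

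In an isotropic model, the ball is a highest-density region and has the least volume among sets with its coverage. It may nevertheless fail to minimize Choquet risk. Moving its boundary in one direction changes the coverage according to the mass at that boundary point. It changes the risk according to the mass along the whole \emph{opposite} ray. The ball is stationary only if these masses have the same ratio in every direction.

\subsection{A first-order condition}

Let $\Theta$ be a simply connected symmetric space with $n\ge2$. Write its volume in polar coordinates about $o$ as $J(s,\xi)\,ds\,d\xi$, so that $J(s,\xi)=s^{n-1}(1+O(s^2))$. The space is \emph{harmonic} if $J(s,\xi)$ does not depend on $\xi$ for all small $s$. We use the theorem that a harmonic, simply connected symmetric space is Euclidean or has rank one \cite{Ledger,Eschenburg}.

\begin{proposition}\label{prop:first}
Consider Example~\ref{ex:framed}, with normalized profile $f$ smooth and positive on $[0,s_1)$ and zero afterwards. Assume that $3s_1$ is below the injectivity radius, or that $s_1=\infty$ and $\Theta$ has nonpositive curvature. Let $\mu$ have a finite second moment, and let $h$ be $C^1$ with $0\le h'(s)\le c(1+s)$. If the ball contour is optimal, then
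\[
K(\varrho,\xi)=\frac1{J(\varrho,\xi)}\int_0^{s_1}h'(\varrho+s)f(s)J(s,-\xi)\,ds
\]
is constant in $\xi$ for every $\varrho\in(0,s_1)$.
\end{proposition}

\begin{proof}
Suppose that $K(\varrho_0,\cdot)$ is not constant. Choose a smooth $\delta$ with $\int\delta\,d\xi=0$ and $\int\delta K(\varrho,\cdot)\,d\xi<0$ for $\varrho$ near $\varrho_0$. Let $\chi\ge0$ be a smooth bump supported on those $\varrho$. Put $V(s,\xi)=\int_0^sfJ\,ds'$ and
\[
A_{\varrho,\eps}=\{\exp_o(s\xi):0\le s<s_1,\ V(s,\xi)\le V(\varrho,\xi)+\eps\chi(\varrho)\delta(\xi)\}.
\]
For small $\eps$, these sets increase with $\varrho$ and satisfy $\mu(A_{\varrho,\eps})=\mu(B_\varrho)$. They therefore define a contour $\pi^\eps\in\mathcal E$.

The boundary in direction $\xi$ moves with initial speed $\chi(\varrho)\delta(\xi)/\{f(\varrho)J(\varrho,\xi)\}$. For $0<s<s_1$, the unique point of $B_\varrho$ farthest from $\exp_o(-s\xi)$ is $\exp_o(\varrho\xi)$. So this speed is also the derivative of $\varphi_{A_{\varrho,\eps}}(\exp_o(-s\xi))$ at $\eps=0$. The difference quotients are uniformly bounded and the risks are finite. Dominated convergence gives
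\[
\frac{d}{d\eps}R(\theta,\pi^\eps)\Big|_{\eps=0}
=\int_0^1\frac{\chi(\varrho_\alpha)}{f(\varrho_\alpha)}\int\delta(\xi)K(\varrho_\alpha,\xi)\,d\xi\,d\alpha<0,
\]
which contradicts optimality.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:classification}
For a simply connected symmetric space $\Theta$, the following are equivalent.
\begin{enumerate}
\item[(i)] Up to scale, $\Theta$ is Euclidean or has rank one.
\item[(ii)] There is $t_0>0$ such that the ball contour is optimal in every isotropic model on $\Theta$, for every radial penalty truncated at $t_0$.
\end{enumerate}
If $\Theta$ has nonpositive curvature, they are also equivalent to:
\begin{enumerate}
\item[(iii)] The ball contour is optimal in every isotropic model on $\Theta$, for every radial penalty.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:reduction}, (i) implies (ii), and it implies (iii) in nonpositive curvature. Clearly (iii) implies (ii).

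Suppose that (i) fails, and fix $t_0>0$. Take $s_1<t_0$ with $3s_1$ below the injectivity radius, and let $f$ be constant on $[0,s_1)$. Since $\Theta$ is not harmonic, $J(s_0,\cdot)$ is nonconstant for some $s_0<s_1$. Let $h'$ be a narrow bump at $s_0$. Then
\[
\lim_{\varrho\downarrow0}\varrho^{n-1}K(\varrho,\xi)=\int_0^{s_1}h'(s)f(s)J(s,-\xi)\,ds
\]
is nonconstant in $\xi$. By Proposition~\ref{prop:first}, (ii) fails.
\end{proof}

\begin{example}[Covariance matrices]
Let $\Theta$ be the positive definite $p\times p$ matrices, $p\ge2$, with the Fisher--Rao metric of the centered normal family. This space has nonpositive curvature and rank $p$, and it is not flat. In Example~\ref{ex:framed}, take the Riemannian Gaussian profile $f(s)\propto\exp(-\lambda s^2)$ of \cite{Said}, and let $h(s)=s^2$. Then $K(\varrho,\xi)=\{a(\xi)\varrho+b(\xi)\}/J(\varrho,\xi)$ with $a,b>0$. Optimality of the ball contour would force
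\[
\frac{a(\xi)\varrho+b(\xi)}{a(\xi')\varrho+b(\xi')}=\frac{J(\varrho,\xi)}{J(\varrho,\xi')}=1+O(\varrho^2).
\]
Then $a$ and $b$ would be constant and $\Theta$ would be harmonic, which it is not. So the ball contour is strictly improvable for every $\lambda>0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

For isotropic models, the optimality of balls under Choquet risk is decided by the geometry of the parameter space. Among simply connected symmetric spaces of nonpositive curvature, the ball reduction holds exactly in the Euclidean and rank-one cases. There the ball contour is the best equivariant, conditionally valid contour for all radial penalties at once. In the other spaces, Proposition~\ref{prop:first} shows how to deform it so as to lower the risk while keeping exact validity.

Two geometric cases are left open. On projective spaces we have proved \eqref{eq:main} only for distances below $1/4$, and we have not optimized this constant. Its extension to all distances below $\pi/2$ on $\mathbb RP^j$ would contain Kalai's double cap conjecture on spherical sets without orthogonal pairs; see \cite{DP}. The nonsymmetric harmonic spaces of Damek and Ricci \cite{DR} also escape both arguments. They satisfy the first-order condition, but our second-order calculation uses the law of cosines of a symmetric space.

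\appendix
\section{Appendix}

Throughout, $\Theta$ is hyperbolic or projective, and $x,y$ denote points of $\Theta$. In the hyperbolic case put $\kappa=1$, $\cs=\cosh$ and $\sn=\sinh$. In the projective case put $\kappa=-1$, $\cs=\cos$ and $\sn=\sin$. We use the following standard facts, after rescaling the metric in the hyperbolic case.

\begin{enumerate}
\item[(G1)] For a unit vector $\delta$, the curvature operator splits $\delta^\perp$ into eigenspaces $V_1(\delta)$ and $V_2(\delta)$, with sectional curvatures $-\kappa$ and $-4\kappa$ and dimensions $m_1$ and $m_2$. They are parallel along the geodesic tangent to $\delta$. We regard $\mathbb RH^2$ as having $m_1=0$ and $m_2=1$. All other hyperbolic spaces have $m_1\ge2$, and all projective spaces have $m_1\ge1$.
\item[(G2)] The line $L(\delta)=\mathbb R\delta\oplus V_2(\delta)$ satisfies $L(\delta')=L(\delta)$ for every unit $\delta'\in L(\delta)$. For any two unit vectors, $\dist(\delta',L(\delta))=\dist(\delta,L(\delta'))$.
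\item[(G3)] Along any unit-speed geodesic, $\cs2\rho(o,\cdot)$ belongs to $\mathcal S=\operatorname{span}\{1,\cs2s,\sn2s\}$.
\item[(G4)] The function $\rho(p,\cdot)$ is convex everywhere if $\kappa=1$, and on the open ball of radius $\pi/4$ about $p$ if $\kappa=-1$.
\end{enumerate}
Fact (G3) is the law of cosines. In homogeneous coordinates, $\cs\rho(o,p)$ is the modulus of the Hermitian product of unit representatives, and geodesics have the form $p\cs s+p'\sn s$. In the Cayley planes, a point and a geodesic lie in a totally geodesic complex plane.

Fix $0<t<t_\Theta$, and write
\[
C=\cs t,\qquad S=\sn t,\qquad u=C/S,\qquad k=m_1+2m_2+2 .
\]
Thus $C^2-\kappa S^2=1$ and $u^2-\kappa=S^{-2}$.

\subsection{Calculus along a segment}

For a given origin $o$, define
\[
r=\rho(o,\cdot),\qquad w=\cs2r,\qquad\sigma=\sn2r,\qquad\Xi=\sigma\nabla r=\tfrac\kappa2\nabla w .
\]
Define $F=(F_1,\dots,F_n):\Theta\to T_o\Theta$ by $F(\exp_o r\xi)=\sigma\xi$. Then $F$ is the gradient of $-\kappa w/2$ with respect to $o$. Hence each $F_i$ is smooth and belongs to $\mathcal S$ along geodesics, and $|F|^2=\sigma^2=\kappa(w^2-1)$.

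For a unit vector $\delta$, put $q(\delta)=\sn^2r\,\dist(\delta,L(\nabla r))^2$. By (G2), $q$ is constant on the unit vectors of each line. Its sum over an orthonormal basis is $m_1\sn^2r$. Jacobi fields issuing from $o$ grow like $\sn r$ in $V_1(\nabla r)$ and like $\frac12\sn2r$ in $V_2(\nabla r)$. It follows that
\begin{gather}
\ip{\nabla_\delta\Xi}{\delta}=2\{w-\kappa q(\delta)\},\qquad\Div\Xi=kw+m_1,\qquad\Delta F_i=2\kappa kF_i,\label{eq:hess}\\
|dF(\delta)|^2=4\{1+\kappa q(\delta)+\kappa\ip{\Xi}{\delta}^2\},\qquad
\sum_i|\nabla F_i|^2=4(n+\kappa m_1\sn^2r+\kappa\sigma^2).\label{eq:dF}
\end{gather}
The last identity in \eqref{eq:hess} comes from differentiating the second one in $o$. All formulas extend by continuity to $o$ and its cut locus.

Let $\gamma:[-t/2,t/2]\to\Theta$ be a unit-speed geodesic from $y$ to $x$. Put $\nu_x=\gamma'(t/2)$ and $\nu_y=-\gamma'(-t/2)$. At either endpoint, write
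\[
v=\ip{\Xi}{\nu},\qquad\tau=\Xi-v\nu .
\]
The symbol $\sum_{x,y}$ denotes a sum over the two endpoints. Checking on a basis of $\mathcal S$ gives
\begin{equation}\label{eq:cancel}
\partial_{\nu_x}F_i-\partial_{\nu_y}F_i=2u\{F_i(x)-F_i(y)\},\qquad F_i(x)-F_i(y)=S\,(F_i\circ\gamma)'(0).
\end{equation}
For vectors $\delta$ at $x$ and $\delta'$ at $y$, identified by parallel transport, the second variation of length is
\begin{equation}\label{eq:hessrho}
\Hess\rho[\delta,\delta']=\sum_{j=1}^2\frac{j}{\sn jt}\Bigl\{\cs(jt)\bigl(|\delta_j|^2+|\delta'_j|^2\bigr)-2\ip{\delta_j}{\delta_j'}\Bigr\}.
\end{equation}
Here the left side is the Hessian quadratic form on $\Theta\times\Theta$ evaluated at $(\delta,\delta')$, and the subscript $j$ denotes the component in $V_j(\gamma')$. The second-order change in distance under our deformations will be
\[
T_i=4u\,(F_i\circ\gamma)'(0)^2+\tfrac12\Hess\rho[\nabla F_i(x),-\nabla F_i(y)]+\tfrac14\sum_{x,y}\partial_\nu|\nabla F_i|^2 .
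\]

\begin{lemma}\label{lem:segment}
The number $q=q(\gamma')$ is constant along $\gamma$. There are constants $P$, $R$ and $\beta\ge0$, with $P=w(\gamma(0))-\kappa q$, such that
\begin{gather}
w=\kappa q+CP\pm\kappa SR,\qquad v=SP\pm CR,\qquad|\tau|^2=2q(w+1)+\beta,\label{eq:ends}\\
P^2-\kappa R^2=(1+\kappa q)^2+\kappa\beta.\label{eq:PR}
\end{gather}
The upper sign applies at $x$ and the lower sign at $y$. Moreover,
\begin{equation}\label{eq:sumT}
\begin{split}
\sum_iT_i={}&16u(1+\kappa q+\kappa R^2)+2u\Lambda+(2m_1+8\kappa q)(2u^2-\kappa)SP\\
&+8u\{m_2(1+\kappa q)+\kappa\beta\}+\kappa\sum_{x,y}(4w+m_1)v,
\end{split}
\end{equation}
where $\Lambda=(2m_1+8\kappa q)(1+\kappa q)-4\kappa(m_2+1)q$.
\end{lemma}

\begin{proof}
By \eqref{eq:hess}, $w''=4\kappa(w-\kappa q)$ along $\gamma$. By (G3), $q$ is therefore constant, and
\[
w=\kappa q+P\cs2s+\kappa R\sn2s,\qquad\ip{\Xi}{\gamma'}=P\sn2s+R\cs2s .
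\]

Let $f$ be $w$ or one of the $F_i$. Differentiating a family of unit-speed geodesics shows that $df(Y)\in\mathcal S$ for every normal Jacobi field $Y$. For a parallel field $e$ in $V_j$, apply this to both fields $\exp(\pm j\sqrt\kappa\,s)e$, complexifying if $\kappa=-1$. For $j=1$ we find that $df(e)$ is a combination of $\cs s$ and $\sn s$. For $j=2$ we find that $df(e)$ is constant.

In particular, the $V_2$-component of $\Xi$ has constant squared norm, which we call $\beta$. By (G2), its $V_1$-component has squared norm $\sigma^2q/\sn^2r=2q(w+1)$. This proves \eqref{eq:ends}. Evaluating $w^2-\kappa|\Xi|^2=1$ at $s=0$ gives \eqref{eq:PR}.

By \eqref{eq:dF}, $\sum_i(F_i\circ\gamma)'(0)^2=4(1+\kappa q+\kappa R^2)$, which gives the first term of \eqref{eq:sumT}. The squared norms of the $V_2$-components of the $\nabla F_i$ add up to $4\{m_2(1+\kappa q)+\kappa\beta\}$. These components are parallel, so \eqref{eq:hessrho} multiplies this sum by $4u$. Halving gives the fourth term.

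Collect the $V_1$-components of all the $\nabla F_i$ into one vector $Y_0\cs s+Y_1\sn s$. Subtracting the directions of $L(\gamma')$ from the total in \eqref{eq:dF} yields
\[
|Y_0\cs s+Y_1\sn s|^2=(2m_1+8\kappa q)(w+1)-4\kappa(m_2+1)q .
\]
Comparing the coefficients of $1$ and $\cs2s$ gives
\[
|Y_0|^2-\kappa|Y_1|^2=2\Lambda,\qquad|Y_0|^2+\kappa|Y_1|^2=2(2m_1+8\kappa q)P .
\]
The contribution to \eqref{eq:hessrho} is $\{(C+1)^2|Y_0|^2+\kappa(C-1)^2|Y_1|^2\}/S$. Since $(C^2+1)/S=(2u^2-\kappa)S$, half of it gives the second and third terms. The last term follows by differentiating the second identity in \eqref{eq:dF}.
\end{proof}

\subsection{Volume expansions without smoothness}

An extremal set may have corners, so we need a volume expansion that allows them. Let $a=\varphi_K-c$, where $K$ is compact and $c>0$, with $c<\pi/4$ in the projective case. Suppose that $A=\{a\le0\}$ has positive volume. By (G4), $a$ is convex near $A$. Also $|\nabla a|=1$ almost everywhere there, so $\min a<0$. Thus $A$ is a convex body, and $\partial A=\{a=0\}$ is a connected Lipschitz hypersurface.

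In local coordinates, $\partial A$ is the graph of a semiconvex function. By Alexandrov's theorem \cite[Section~6.4]{EG}, it has an outer normal $\nu$ and a second fundamental form $\mathrm{II}$ almost everywhere. Put $H=\operatorname{tr}\mathrm{II}$. On nearby level sets we also write $\nu=\nabla a$, and we put
\[
Y^\top=Y-\ip Y\nu\nu,\qquad\Div_\top Y=\Div Y-\ip{\nabla_\nu Y}{\nu}.
\]

We use two consequences of semiconvexity. First, if $f\to0$ in $C^2$, the hypersurfaces $\{a=f\}$ are locally graphs of uniformly semiconvex functions that converge uniformly. Their gradients then converge almost everywhere. Hence integrals over $\{a=f\}$ of continuous functions of position and normal converge to the integrals over $\partial A$. With the coarea formula, this evaluates integrals over thin layers.

Second, the gradient of a semiconvex function has bounded variation, and the absolutely continuous part of its derivative is the pointwise Hessian. The chain rule \cite[Theorem~3.96]{AFP} and integration by parts therefore give
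\begin{equation}\label{eq:firstvar}
\int_{\partial A}\Div_\top Y=\int_{\partial A}H\ip Y\nu+\int\ip{Y}{d\omega}
\end{equation}
for all $C^1$ fields $Y$. Here $\omega$ is a finite vector measure on $\partial A$, singular with respect to area.

\begin{lemma}\label{lem:volume}
Let $f,g$ be smooth and compactly supported, and let $Z$ be a smooth field with $|Z|\le1$. As $\eps\downarrow0$,
\[
|\{a\le\eps f+\eps^2g\}|\ge|A|+\eps\int_{\partial A}f+\eps^2\int_{\partial A}\Bigl\{g+\tfrac12\partial_\nu(f^2)+\tfrac12\Div_\top(f^2Z)\Bigr\}+o(\eps^2).
\]
\end{lemma}

\begin{proof}
By the coarea formula, the term $\eps^2g$ changes the volume by $\eps^2\int_{\partial A}g+o(\eps^2)$. So we may take $g=0$.

Average $a$ over isometries near the identity. This gives smooth, convex, $1$-Lipschitz functions near $A$ whose gradients $N$ converge to $\nu$ almost everywhere. Symmetry of $\nabla N$ gives
\[
\Div\bigl(\ip ZNN-\tfrac12|N|^2Z\bigr)=\ip ZN\Div N+\ip{\nabla_NZ}{N}-\tfrac12|N|^2\Div Z .
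\]
Convexity gives $\ip ZN\Div N\le\Div N$. In the limit, $\Div_\top Z-\Div(Z^\top)\le\Div\nu$ in distributions. Thus
\begin{equation}\label{eq:test}
\int\bigl\{\zeta\Div_\top Z+\ip{\nabla\zeta}{Z^\top}\bigr\}\le-\int\ip{\nabla\zeta}{\nu}
\end{equation}
for every Lipschitz $\zeta\ge0$ supported near $\partial A$.

Let $U=\{0<a<\eps f\}\cup\{\eps f<a<0\}$. Take $\zeta=|\eps f-a|\min(1,|a|/\eta)$ on $U$ and $\zeta=0$ elsewhere, and let $\eta\downarrow0$. The right side of \eqref{eq:test} tends to
\[
\int_U\operatorname{sgn}(a)(1-\eps\partial_\nu f)-\eps\int_{\partial A}f
=|\{a\le\eps f\}|-|A|-\eps\int_{\partial A}f-\eps^2\int_{\partial A}f\partial_\nu f+o(\eps^2).
\]Since $\ip{\nabla a}{Z^\top}=0$, the left side tends to
\[
\int_U\bigl\{|\eps f-a|\Div_\top Z+\eps\operatorname{sgn}(a)\ip{\nabla f}{Z^\top}\bigr\}
=\frac{\eps^2}2\int_{\partial A}\Div_\top(f^2Z)+o(\eps^2).\qedhere
\]
\end{proof}

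\subsection{Extremal pairs}

Call a pair $(A,E)$ of compact sets of positive volume \emph{extremal} if
\[
A=\{\varphi_E\le t\},\qquad E=\{\varphi_A\le t\},
\]
and no compact pair with $D\le t$ has both volumes strictly larger. Fix such a pair, and define
\[
a=\varphi_E-t,\qquad A^+=\{\varphi_E\le2t\},\qquad b=\varphi_{A^+}-2t .
\]
Suppose that $a(x)\le t$ and $\dist(y,E)\le3t$. The ball of radius $t-a(x)$ about $x$ lies in $A^+$. Prolong the segment from $y$ to $x$ by this radius. Its total length is at most $5t$, so it remains minimizing. Therefore
\begin{equation}\label{eq:ab}
\rho(x,y)\le t+a(x)+b(y).
\end{equation}
Clearly $b\le0$ on $E$. Conversely, if $b(y)\le0$, then $\dist(y,E)\le3t$, and \eqref{eq:ab} gives $\varphi_A(y)\le t$. So $A=\{a\le0\}$ and $E=\{b\le0\}$, and Lemma~\ref{lem:volume} applies to both sets.

The \emph{contact set} $\mathcal C=\{(x,y)\in A\times E:\rho(x,y)=t\}$ is compact and lies in $\partial A\times\partial E$. Every $x\in\partial A$ has a partner $y$. Wherever the outer normals exist, they are the vectors $\nu_x$ and $\nu_y$ of the segment from $y$ to $x$. In particular, almost every $x\in\partial A$ has a unique partner.

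\begin{lemma}\label{lem:coupling}
There is a probability measure $\mathsf m$ on $\mathcal C$ whose marginals are the normalized area measures of $\partial A$ and $\partial E$.
\end{lemma}

\begin{proof}
The pairs of marginals of probabilities on $\mathcal C$ form a compact convex set. If it omits the required pair, separation gives continuous functions $g,\tilde g$ such that $\max_{\mathcal C}\{g(x)+\tilde g(y)\}$ is less than the sum of their boundary averages. After adding constants and smoothing, we may assume that $g(x)+\tilde g(y)<0$ on $\mathcal C$ and that both averages are positive. We may also take both functions compactly supported.

For small $\eps>0$, the sets $\{a\le\eps g\}$ and $\{b\le\eps\tilde g\}$ both have larger volume. They also have $D\le t$. Indeed, pairs violating this bound would accumulate on $\mathcal C$ as $\eps\downarrow0$, and near $\mathcal C$ they are excluded by \eqref{eq:ab}. This contradicts extremality.
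\end{proof}

\begin{lemma}\label{lem:center}
The origin $o$ can be chosen so that, for every $i$,
\begin{equation}\label{eq:center}
\int_{\partial A}(\partial_\nu F_i-2uF_i)=\int_{\partial E}(\partial_\nu F_i-2uF_i)=0 .
\end{equation}
In the projective case it can also be chosen so that $A\cup E$ lies in the open ball of radius $\pi/4$ about $o$.
\end{lemma}

\begin{proof}
Let $\Psi(o)$ be the average of $uw-\frac12\partial_\nu w=uw-\kappa v$ over $\partial A$. At a critical point of $\Psi$, the first integral in \eqref{eq:center} vanishes. So does the second, by \eqref{eq:cancel} and Lemma~\ref{lem:coupling}.

If $\kappa=1$, then $u>1$ and $|v|\le w$. Hence $\Psi$ tends to infinity at infinity and attains its minimum.

If $\kappa=-1$, let $o$ maximize $\Psi$. For a contact segment whose midpoint is at distance $\varrho$ from the origin, we have $0\le q\le\sin^2\varrho$. Lemma~\ref{lem:segment} gives
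\[
1-2\sin^2\varrho\ \le\ S(uw+v)=\cos2\varrho+(1-C)q\ \le\ 1-(1+C)\sin^2\varrho .
\]
All of $A\cup E$ lies within $3t/2$ of any contact midpoint. By (G4), so do all other contact midpoints. Using one of them as a trial origin shows that $S\Psi(o)\ge1-2\sin^2(3t/2)$. Hence some contact midpoint satisfies $\sin\varrho\le\sin(3t/2)/\cos(t/2)$. Since $t<1/4$, this gives $\varrho<0.4$, and so $\varrho+3t/2<\pi/4$.
\end{proof}

From now on, $o$ is this origin. At almost every point of either boundary, define
\[
z=\sigma-v\ge0,\qquad
\mathcal R=z\{(k-2)w+m_1+2\kappa q\}+\frac{2w}{\sigma}|\tau|^2+H\sigma z .
\]
For a contact segment, define
\begin{equation}\label{eq:P}
\mathcal P=-4\kappa\Bigl[k(3u^2-\kappa)SPq+u\bigl\{k\beta+(3k+2)q(1+\kappa q)-2(m_2+1)q\bigr\}\Bigr].
\end{equation}

\begin{lemma}[Stability]\label{lem:stability}
An extremal pair satisfies
\[
\int\Bigl(\mathcal P+2u^2\sum_{x,y}\mathcal R\Bigr)\,d\mathsf m\le0 .
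\]
\end{lemma}

\begin{proof}
\emph{Step 1: admissible deformations.} Fix $i$, and cut off $F_i$ outside a large ball if $\kappa=1$. Let $\psi_\eps$ be the flow of $\nabla F_i$. Let $g,\tilde g$ be smooth and compactly supported, with
\begin{equation}\label{eq:adm}
g(x)+\tilde g(y)+T_i(x,y)<0\qquad\text{on }\mathcal C .
\end{equation}
Set
\[
A_\eps=\psi_\eps\{a\le-2\eps uF_i+\eps^2g\},\qquad E_\eps=\psi_{-\eps}\{b\le2\eps uF_i+\eps^2\tilde g\}.
\]
We claim that $D(A_\eps,E_\eps)\le t$ for small $\eps>0$. As in Lemma~\ref{lem:coupling}, it suffices to consider $(x,y)$ in the two sublevel sets and near $\mathcal C$. Write $\rho=\rho(x,y)$ and $d=F_i(x)-F_i(y)$. By \eqref{eq:cancel} for segments of length $\rho$,
\[
\rho(\psi_\eps x,\psi_{-\eps}y)=\rho+2\eps d\,\frac{\cs\rho}{\sn\rho}
+\eps^2\Bigl\{\tfrac12\Hess\rho[\nabla F_i(x),-\nabla F_i(y)]+\tfrac14\sum_{x,y}\partial_\nu|\nabla F_i|^2\Bigr\}+O(\eps^3).
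\]
For small $\eps$, the sum of the first two terms increases with $\rho$ near $t$. By \eqref{eq:ab}, $\rho\le t-2\eps ud+\eps^2(g+\tilde g)$. That sum is therefore at most
\[
t+\eps^2\bigl(g+\tilde g+4ud^2/S^2\bigr)+O(\eps^3).
\]
On $\mathcal C$ we have $d/S=(F_i\circ\gamma)'(0)$. The claim now follows from \eqref{eq:adm} and continuity.

\emph{Step 2: volumes.} The Jacobian of $\psi_\eps$ is $1+\eps\Delta F_i+\frac12\eps^2\Div(\Delta F_i\,\nabla F_i)+O(\eps^3)$. By \eqref{eq:center}, the first-order change in volume vanishes. Lemma~\ref{lem:volume} gives
\[
|A_\eps|\ge|A|+\eps^2\int_{\partial A}(g+I_{i,Z})+o(\eps^2),\qquad
|E_\eps|\ge|E|+\eps^2\int_{\partial E}(\tilde g+I_{i,\tilde Z})+o(\eps^2),
\]
for any smooth $Z,\tilde Z$ of norm at most one, where
\[
I_{i,Z}=2u^2\Div_\top(F_i^2Z)+2u^2\partial_\nu(F_i^2)-2uF_i\Delta F_i+\tfrac12\Delta F_i\,\partial_\nu F_i .
\]

The function $x\mapsto\min\{-T_i(x,y):(x,y)\in\mathcal C\}$ is lower semicontinuous on $\partial A$. It equals $-T_i(x,y)$ for $\mathsf m$-almost every pair, because partners are almost everywhere unique. Approximating it from below, with $\tilde g=0$, we can satisfy \eqref{eq:adm} with $\int(g+\tilde g)\,d\mathsf m$ arbitrarily close to $-\int T_i\,d\mathsf m$. We may also transfer any constant from $g$ to $\tilde g$. Thus both volumes could be increased unless
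\begin{equation}\label{eq:each}
\int\bigl\{I_{i,Z}(x)+I_{i,\tilde Z}(y)-T_i(x,y)\bigr\}\,d\mathsf m\le0 .
\end{equation}

\emph{Step 3: summation.} By \eqref{eq:hess} and $\partial_\nu\sigma^2=4wv$,
\[
\sum_iI_{i,Z}=2u^2\Div_\top(\sigma^2Z)+(8u^2+2\kappa k)wv-4ku(w^2-1).
\]
The field $\sigma\Xi$ is $C^1$ near $\partial A$ and has norm $\sigma^2$. By \eqref{eq:firstvar},
\[
\sup_Z\int_{\partial A}\Div_\top(\sigma^2Z)=\int_{\partial A}\sigma^2|H|+\int\sigma^2\,d|\omega|
\ \ge\ \int_{\partial A}\bigl\{\Div_\top(\sigma\Xi)+H\sigma z\bigr\}.
\]
By \eqref{eq:hess} and $\nabla\sigma=2w\Xi/\sigma$, the last integrand equals $v\{(k-2)w+m_1+2\kappa q\}+\mathcal R$. The same holds on $\partial E$.

Sum \eqref{eq:each} over $i$, take the suprema over $Z$ and $\tilde Z$, and insert \eqref{eq:sumT}. We obtain the asserted inequality with $\mathcal P$ replaced by
\begin{align*}
&\sum_{x,y}\Bigl[\{2k(u^2+\kappa)+4(u^2-\kappa)\}wv+\{(2u^2-\kappa)m_1+4\kappa u^2q\}v-4ku(w^2-1)\Bigr]\\
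&\quad-16u(1+\kappa q+\kappa R^2)-2u\Lambda-(2m_1+8\kappa q)(2u^2-\kappa)SP-8u\{m_2(1+\kappa q)+\kappa\beta\}.
\end{align*}
It remains to simplify this expression. From \eqref{eq:ends},
\[
\sum_{x,y}v=2SP,\qquad\sum_{x,y}wv=2\kappa qSP+2SC(P^2+\kappa R^2),\qquad\sum_{x,y}w^2=2(\kappa q+CP)^2+2S^2R^2 .
\]
Use $SC(u^2+\kappa)=u(C^2+\kappa S^2)$ and $SC(u^2-\kappa)=u$. The terms of degree two, one and zero in $(P,R)$ are, respectively,
\begin{gather*}
-4u(k-2)(P^2-\kappa R^2),\qquad\qquad-4\kappa k(3u^2-\kappa)SPq,\\
4u\bigl[(1+\kappa q)\{k-2-(2k+4)\kappa q\}+2\kappa(m_2+1)q-2\kappa\beta\bigr].
\end{gather*}
By \eqref{eq:PR}, their sum is \eqref{eq:P}.
\end{proof}

\subsection{Rigidity, and the proof of Theorem~\ref{thm:geometry}}

\begin{proposition}\label{prop:rigid}
An extremal pair consists of concentric balls whose radii add up to $t$.
\end{proposition}

\begin{proof}
We show that the integrand of Lemma~\ref{lem:stability} is nonnegative, and that it vanishes only when $q=\beta=0$.

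At $\mathsf m$-almost every pair, both boundaries are twice differentiable. Since $\rho$ attains its maximum over $\partial A\times\partial E$ there,
\[
\Hess\rho[\delta,\delta']\le\mathrm{II}_x(\delta,\delta)+\mathrm{II}_y(\delta',\delta')
\]
for all tangent vectors $\delta,\delta'$. Put $H_0=m_1u+m_2(u+\kappa/u)$ and $H^+=H-H_0$. Take $(\delta,\delta')=(\lambda e,-\lambda'e)$ with $\lambda,\lambda'\ge0$, and sum over an orthonormal basis of vectors $e\perp\gamma'$. By \eqref{eq:hessrho},
\begin{equation}\label{eq:amgm}
\lambda^2H^+(x)+\lambda'^2H^+(y)\ge2\lambda\lambda'\,m_1/S .
\end{equation}
In particular, $H\ge H_0>0$.

\emph{Projective case.} By Lemma~\ref{lem:center} and (G4), $r<\pi/4$ along every contact segment. Hence $w\ge0$, $q\le1/2$ and $P\ge0$. Every term of $\mathcal R$ is then nonnegative. Since $(3k+2)/2-2(m_2+1)\ge1$, we also have $\mathcal P\ge4u(k\beta+q)$. So $q=\beta=0$ almost everywhere.

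\emph{Hyperbolic case.} Here $u>1$, $H_0\ge k-2$, $w\ge\sigma$ and $P>0$. From $|\tau|^2=\sigma^2-v^2$ we get
\[
2\sigma z=|\tau|^2+z^2 .
\]
By \eqref{eq:ends}, it follows that $\sigma z\ge q(w+1)$, and so $z\ge q$. Therefore
\begin{align*}
\mathcal R&\ge2(k-2)\sigma z+z(m_1+2q)+2|\tau|^2+H^+\sigma z\\
&\ge k|\tau|^2+kq^2+m_1q+H^+q(w+1).
\end{align*}
By \eqref{eq:ends} and \eqref{eq:PR},
\[
\{w(x)+1\}\{w(y)+1\}\ge C^2P^2-S^2R^2\ge C^2(1+q)^2 .
\]
Thus \eqref{eq:amgm} gives $\sum_{x,y}H^+(w+1)\ge2m_1u(1+q)$. We also have $\sum_{x,y}|\tau|^2=4q(1+q+CP)+2\beta$. Combining these bounds,
\[
2u^2\sum_{x,y}\mathcal R\ge4ku^2\beta+8ku^3SPq+4u^2\{2kq(1+q)+kq^2+m_1q\}+4m_1u^3q(1+q).
\]
In the third term, replace $u^2$ by the smaller number $u$. Now add \eqref{eq:P}, and use $m_1+2(m_2+1)=k$. The result is
\[
\mathcal P+2u^2\sum_{x,y}\mathcal R\ \ge\ 4ku(u-1)\beta+4k(u-1)^2(2u+1)SPq+4u(m_1u^2-2)\,q(1+q).
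\]
If $m_1\ge2$, all three coefficients are positive. If $m_1=0$, then $q$ vanishes identically. In either case, Lemma~\ref{lem:stability} forces $q=\beta=0$ almost everywhere.

In both cases, \eqref{eq:ends} shows that $\tau=0$ almost everywhere on $\partial A$. So the tangential gradient of $w$ vanishes on this connected Lipschitz hypersurface, and $\partial A$ lies in a sphere about $o$. The convex body $A$ is therefore a ball $B_s$, and $E=\{\varphi_A\le t\}=B_{t-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geometry} for hyperbolic and projective spaces]
Let $(A_0,E_0)$ be the given pair, and put $t=D(A_0,E_0)$. Each set lies in a ball of radius $t$, so the inequality holds if either volume is zero. Assume that both volumes are positive.

Among compact pairs with $D(A,E)\le t$ and $|A|\ge|A_0|$, maximize $|E|$. By homogeneity we may require $o\in A$, and then both sets lie in $B_{2t}$. The nonempty compact subsets of $B_{2t}$ form a compact space in the Hausdorff metric. On this space $D$ is continuous and volume is upper semicontinuous. So a maximizer exists.

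Replace $E$ by $\{\varphi_A\le t\}$, and then $A$ by $\{\varphi_E\le t\}$. Neither set shrinks, and the resulting pair is extremal. Proposition~\ref{prop:rigid} gives
\[
\rad(A_0)+\rad(E_0)\le\rad(A)+\rad(E)=t .
\]

If equality holds, apply the same two replacements directly to $(A_0,E_0)$. By the inequality just proved, the volumes do not change and the new pair is extremal. It therefore consists of concentric balls. The sets $A_0$ and $E_0$ are closed subsets of full volume in these balls, so they equal them.
\end{proof}

\end{document}
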